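# Cutoff for the Metropolis Algorithm with Many Hard Discs on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local Metropolis algorithm for $N$ hard discs on an interval. The proposed moves have a bounded, symmetric, unimodal density, bounded below on its support $[-h,h]$, and $h$ is at most a fixed multiple of the mean free spacing. We prove that the mixing time in total variation is $(\frac12\log N+O(1))/\lambda$ and that the spectral gap is $\lambda(1+O(N^{-1/4}))$, where $\lambda$ is an explicit integral. The errors are uniform in $N$ and $h$. This extends the one-disc running time bound of Diaconis and Lebeau to any number of discs, and shows that the chain has a cutoff as $N\to\infty$.

## Contents

1. Introduction
2. The chain, its mixing time, and an outline
3. Monotonicity and the stationary chain
4. The chain on the triple interval
5. The chain on $[0,n]$ and the function $V$
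6. The coupling with the uniform law
7. The spectral gap
8. The total variation estimate

# 1 Introduction

The Metropolis algorithm was devised to simulate many hard discs in a box ([MRR⁺53]). Diaconis and Lebeau ([DL09]) found its running time when the box is an interval and there is one disc. With moves of size $h$ it takes order $h^{-2}$ steps, and the exponential rate is explicit. This paper finds the running time for any number of discs on the interval.

Place $N$ discs of radius $h$, without overlap, in $[-1-h,1+h]$. Pick a disc at random and propose to shift it by a uniform amount in $[-h,h]$. Make the shift unless it creates an overlap or pushes the disc out of the interval. Let $L=2-2(N-1)h$ be the uncovered length, and put $a=(N+1)h/L$.

Suppose that the discs cover at most a fixed fraction, less than one, of the interval. We show that the number of steps needed from the worst start is

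$$\frac{a}{1-e^{-a}(1+a+a^2/2)}\;\frac{N(N+1)^2}{\pi^2}\;\Big(\frac12\log N+O(1)\Big),\tag{1.1}$$

uniformly in $N$ and $h$. For $N=1$ and small $h$, the factor in front of the bracket is asymptotic to $24/(\pi^2h^2)$, the inverse of the gap found in ([DL09]). At fixed positive density, (1.1) is an explicit multiple of $N^3\log N$, with an error $O(N^3)$.

Section 2 states the result and compares it with earlier work. Sections 3 and 4 show that a small perturbation of equilibrium follows a heat equation, down to the size of the equilibrium fluctuations. Section 5 turns this into a bound valid from every start. Section 6 couples a configuration at the fluctuation scale with an exact sample. The gap is computed in section 7 and the mixing time in section 8.

# 2 The chain, its mixing time, and an outline

### A. The Metropolis chain

Removing the length covered by the discs leaves $N$ ordered points. Put $n=N+1$ and

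$$\Omega=\{0=x_0\le x_1\le\dots\le x_N\le x_n=L\},\qquad \rho=L/n .$$

Let $\mu$ be the uniform law on $\Omega$. The step size $h$ is from now on a free parameter. Let $\varphi$ be an even probability density supported in $[-1,1]$, such that

$$\varphi\text{ is nonincreasing on }[0,1],\qquad 0<\varphi(1)\le\varphi(0)<\infty .\tag{2.1}$$

Put $\varphi_h(u)=h^{-1}\varphi(u/h)$. One step of the chain chooses $k$ uniformly in $\{1,\dots,N\}$ and $u$ with density $\varphi_h$. It replaces $x_k$ by $x_k+u$ if this point lies in $[x_{k-1},x_{k+1}]$, and does nothing otherwise. The kernel $P$ is self-adjoint on $L^2(\mu)$. Write

$$d(t)=\sup_{x\in\Omega}\|P^t(x,\cdot)-\mu\|_{TV},\qquad t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\}.$$

Let $1-\mathrm{gap}$ be the top of the spectrum of $P$ on the functions of mean zero.

### B. Convergence

For $N=1$, $L=2$ and $\varphi$ smooth on $[-1,1]$, it is proved in ([DL09]) that $\mathrm{gap}=\alpha\pi^2h^2/8+O(h^3)$, where $\alpha=\int u^2\varphi(u)\,du$. It is also proved there that $d(t)$ decays at asymptotically this rate. These results were extended to Lipschitz domains ([DLM11]), to domains with cusps ([Mic21]), and to moves in fixed directions in a polytope ([DLM12]). The last setting includes our chain with uniform $\varphi$. In all of these papers the dimension is fixed and $h\to0$, and the dependence on $N$ is not controlled.

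For growing $N$, rigorous results concern the heat-bath chain, which resamples a disc uniformly between its neighbours. Randall and Winkler ([RW05]) found the order $N^3\log N$. Caputo, Labbé and Lacoin ([CLL20]) proved cutoff, without an upper bound on the window. Like the work of Wilson ([Wil04]) and Lacoin ([Lac16]) on exclusion, their proof uses an exact linear eigenfunction.

For the Metropolis chain the drift is nonlinear, and no such eigenfunction is available. Kapfer and Krauth ([KK17]) observed the order $N^3\log N$ numerically, on a circle. We know of no earlier proof of this order for the Metropolis chain.

Define

$$\lambda=\frac{\pi^2}{NL^2}\int_0^h u^2e^{-u/\rho}\varphi_h(u)\,du .\tag{2.2}$$

**Theorem 2.1** *Let $\varphi$ satisfy (2.1), and let $K>0$ and $0<\varepsilon<1$. There are $c,C>0$ depending only on $\varphi,K$, and $C_\varepsilon$ depending also on $\varepsilon$, such that for all $N\ge1$, $L>0$ and $0<h\le K\rho$,*

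$$\Big|t_{\rm mix}(\varepsilon)-\frac{\log N}{2\lambda}\Big|\le\frac{C_\varepsilon}{\lambda},\tag{2.3}$$

$$\mathrm{gap}\ge c\lambda,\qquad\Big|\frac{\mathrm{gap}}{\lambda}-1\Big|\le CN^{-1/4},\tag{2.4}$$

$$\tfrac12(1-\mathrm{gap})_+^t\le d(t)\le C\sqrt N\,e^{-c\lambda t}\qquad(t\ge1).\tag{2.5}$$

In the example of section 1, if the discs cover a fraction $\vartheta$ of the interval, then $h/\rho\le\vartheta/(1-\vartheta)$. So (1.1) is the case $\varphi=\frac12$ of (2.3). For uniform proposals with a free step size, the leading constant is smallest when $a=h/\rho$ solves $e^a=1+a+a^2/2+a^3/2$, that is, at $a\approx3.38$.

The theorem complements the fixed-dimension results. For fixed $N$ and $h\to0$, those results give the exact constant in the gap and in the long-time exponent, while (2.4) and (2.5) give it up to a bounded factor. We do not identify the best $c$ in (2.5), and we do not treat proposals that are not unimodal.

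### C. An outline of the proof and the tools

The chain preserves the order of positions and the order of spacings, as the heat-bath chain does ([CLL20]). We therefore bound it by a chain on a longer interval, started from a slightly tilted product measure. Comparisons of this kind are used for monotone surfaces in ([CMT12]).

For the tilted chain, the nonlinear drift can be replaced by a linear one. This is a Boltzmann–Gibbs principle ([BR84], [KL99], [GJ14]). The usual proofs need a spectral gap on blocks, which is awkward here because acceptance rates degenerate and $h$ may be arbitrarily small. We use instead an exact identity, lemma 4.1, together with the forward and backward martingales of Lyons and Zheng ([LZ88]). The relative errors are summable over the $O(\log N)$ stages of the relaxation. This gives the bounded error in (2.3).

The final coupling follows the area between two copies, an idea we take from ([CLL20]), and uses reflected proposals in the manner of ([LR86]). The use of an increasing eigenfunction and the FKG inequality in section 7 also comes from ([CLL20]).

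# 3 Monotonicity and the stationary chain

By scaling we take $\rho=1$, so that $L=n$ and $h\le K$. Constants $c,C$ depend only on $\varphi$ and $K$ unless we say otherwise. Put

$$\eta_k=x_{k+1}-x_k,\qquad z_k=x_k-k,\qquad V(x)=n^{-1/2}\max_k|z_k|\le\sqrt n,$$

$$G(a)=h^{-2}\int_0^au\varphi_h(u)\,du,\qquad D=\int_0^\infty ue^{-u}G'(u)\,du,\qquad \tau=\frac{n^2}{\pi^2D}.$$

Then $c\le D\le C$, and $\lambda=h^2/(N\tau)$ is of order $h^2n^{-3}$.

The same rule defines a chain with any number $m$ of spacings between two fixed walls $x_0,x_m$. In its *continuous-time version* each disc is updated at rate $h^{-2}$. The generator $\mathcal L$ satisfies

$$\mathcal Lx_k=G(\eta_k)-G(\eta_{k-1}).\tag{3.1}$$

On $\Omega$ one has $\tau\mathcal L=\lambda^{-1}(P-1)$. The law $\nu_r$ under which the spacings are independent exponentials of mean $r$ is reversible.

Let $\Lambda(a)=\int_0^a\varphi_h$, let $\Lambda^{-1}:[0,\frac12]\to[0,h]$ be its inverse, and put $J(a,v)=\Lambda^{-1}((\Lambda(a)-v)_+)$. An *update* of disc $k$ consists of a fair sign and a uniform $v\in[0,\frac12]$. According to the sign, it moves $x_k$ to $x_k+J(\eta_k,v)$ or to $x_k-J(\eta_{k-1},v)$. This has the law of a Metropolis move.

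**Lemma 3.1** *Updates commute with translations. Apply the same update of disc $k$ to $x$ and $x'$.*

*(i) If $x_j\le x'_j$ for $|j-k|\le1$, then $x_k\le x'_k$ afterwards.*

*(ii) If $\eta_j\le\eta'_j$ for all $j$, this remains true afterwards.*

*Proof.* Where $J>0$ one has $\partial_aJ=\varphi_h(a)/\varphi_h(J)\in[0,1]$, because $J\le a$. So $J(a,v)$ and $a-J(a,v)$ are nondecreasing in $a$. Both assertions follow. $\square$

Let $X_t$ and $\xi_t$ be two copies of the chain on $\Omega$ driven by the same updates, with $\xi_0\sim\mu$. Comparing $X$ with translates of $\xi$ shows that $\|X_t-\xi_t\|_\infty$ does not increase. Hence

$$V(X_t)\le V(X_0)+V(\xi_0)+V(\xi_t).\tag{3.2}$$

Under $\mu$ the $x_k/n$ are uniform order statistics, so the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\mu(V>a)\le Ce^{-ca^2}.\tag{3.3}$$

A *flow of size $\beta$* is an antisymmetric function $\omega(x,x')$, defined on pairs that differ by one move, with $|\omega|\le\beta h$. With $\mathbf e_k$ the coordinate vectors, put

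$$\operatorname{div}\omega(x)=h^{-2}\sum_k\int_{-\eta_{k-1}}^{\eta_k}\omega(x,x+u\mathbf e_k)\varphi_h(u)\,du .$$

**Lemma 3.2** *Run the continuous-time chain from $\nu_r$. Let $\omega$ be a flow of size $\beta$ which vanishes unless the moved disc belongs to a given set of $q$ discs. Let $I_t$ be either $\sum_{s\le t}\omega(X_{s-},X_s)$ or $\int_0^t\operatorname{div}\omega(X_s)\,ds$. Then for $0<\theta\le1/\beta$,*

$$E\exp\Big(\theta\sup_{t\le T}|I_t|\Big)\le C\exp(C\theta^2\beta^2qT).$$

*Proof.* Call the sum $I^1$ and the integral $I^2$. Then $M=I^1-I^2$ is a martingale. Its jumps are at most $\beta h$ and occur at rate at most $qh^{-2}$. The exponential martingale gives $Ee^{sM_T}\le\exp(Cs^2\beta^2qT)$ for $|s|\le2/\beta$. By Doob's inequality the same bound, up to a constant factor, holds for $E\exp(|s|\sup|M|)$.

Let $M^*$ be the same martingale for the chain reversed at time $T$. It has the same law as $M$. By antisymmetry, its increment over the last $t$ units of time is $-I^1_t-I^2_t$. Thus both $|I^1_t|$ and $|I^2_t|$ are at most $\frac12\sup|M|+\sup|M^*|$. The Cauchy–Schwarz inequality finishes the proof. $\square$

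**Lemma 3.3** *Run the continuous-time chain with $m$ spacings from $\nu_r$, with $x_0=0$ and $\frac12\le r\le\frac32$. For $T\le C_0m^2$,*

$$E\sup_{t\le T}\max_k|X_k(t)-rk|\le C\sqrt m,$$

*where $C$ also depends on $C_0$.*

*Proof.* Split $\{0,\dots,m\}$ repeatedly into two nearly equal intervals, down to single points. For an interval $I$ whose parent has $p$ points, let $F_I$ be the average of $x_k-rk$ over $I$ minus its average over the parent.

This is a combination of at most $p$ variables $\eta_j-r$, with coefficients in $[-1,1]$. So $E\exp(c|F_I|/\sqrt p)\le C$. The increments of $F_I$ form a flow of size $2/p$ involving at most $p$ discs. Lemma 3.2 then gives

$$E\exp\Big(c\sup_{t\le p^2}|F_I(X_t)|/\sqrt p\Big)\le C.$$

At depth $i$, $p$ is of order $m2^{-i}$. There are at most $C8^i$ pairs consisting of an interval and a time window of length $p^2$. The expected maximum over them is at most $C(i+1)(m2^{-i})^{1/2}$. Since $x_0=0$, each $x_k-rk$ is the difference of two telescoping sums of the $F_I$. Now sum over $i$. $\square$

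# 4 The chain on the triple interval

Put $\Phi=\int_0^\infty e^{-u}G'(u)\,du$ and $Q(a)=G(a)-\Phi-D(a-1)$. Thus $Q$ is the nonlinear part of the drift. Define

$$w(a)=\int_a^\infty e^{a-u}G'(u)\,du,\qquad\sigma=G'-w=-w',$$

$$W(a)=\int_0^aw,\qquad U(a)=\int_0^a\sigma,\qquad U_1(a)=\int_0^au\sigma(u)\,du .$$

The function $G'$ vanishes beyond $h$ and satisfies $0\le G'\le Ch^{-2}$. So $w$ and $\sigma$ vanish beyond $h$, with $0\le w\le C/h$ and $|\sigma|\le Ch^{-2}$. In particular $W$ is nondecreasing, and $W$ and $U_1$ are bounded by $C$. Integration by parts and Fubini's theorem give

$$U=G-W,\qquad aU(a)-U_1(a)=a\Phi-W(a),\qquad\int_0^\infty e^{-a}W(a)\,da=D.\tag{4.1}$$

In this section $n\ge484$, and the number of spacings is $m=n$ or $m=3n$. Put $\ell=\lfloor n^{3/4}/4\rfloor\ge25$. Divide the spacings into consecutive blocks $B$ of between $\ell$ and $2\ell$ elements. A bar denotes an average over $B$; for example $\bar W$ is the average of $W(\eta_k)$. Put

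$$R_B=(\bar W-D)^2+(\bar\eta-1)^2+(1/\bar\eta-1)^2+1/(\ell\bar\eta).$$

The mean of $W$ under $\nu_r$ is $D+O(|r-1|)$, by (4.1) and the boundedness of $W$. Standard moment bounds for averages and for gamma variables therefore give

$$\|R_B\|_{L^2(\nu_r)}\le C\big((r-1)^2+1/\ell\big),\qquad\tfrac12\le r\le\tfrac32.\tag{4.2}$$

**Lemma 4.1** *Let $p\ge1$, $|\psi_k|\le1$ and $|\psi_{k+1}-\psi_k|\le p\pi/m$. Then*

$$\sum_{k=0}^{m-1}\psi_kQ(\eta_k)=\operatorname{div}\omega+\sum_k\delta_k\eta_k+\mathcal R .$$

*Here $\omega$ is a flow of size $C\ell$, the $\delta_k$ are constants with $\sum\delta_k=0$ and $|\delta_k|\le Cp\ell/n$, and $|\mathcal R|\le C\ell\sum_BR_B$.*

*Proof.* Fix a block, and relabel it as $B=\{0,\dots,l-1\}$ with $x_0=0$. Its length $s=x_l$ is unchanged when a disc $0<i<l$ moves. For such moves define

$$\omega_B(x,x+u\mathbf e_i)=\operatorname{sgn}(u)\,\frac{h^2\sigma(|u|)}{\varphi_h(u)}\Big(\frac{\min(x_i,x_i+u)}{s}-\frac il\Big),$$

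and put $\omega_B=0$ for other moves. This is a flow of size $C$, because $\varphi_h\ge\varphi(1)/h$ on $[-h,h]$.

Put $q_i=x_i/s-i/l$, so that $q_0=q_l=0$. Then

$$\operatorname{div}\omega_B=\sum_{i=1}^{l-1}\Big[q_i\big(U(\eta_i)-U(\eta_{i-1})\big)+\frac{U_1(\eta_{i-1})}s\Big].$$

Summation by parts and (4.1) give

$$\operatorname{div}\omega_B=\bar U-\frac1s\sum_{k\in B}\big(\eta_kU(\eta_k)-U_1(\eta_k)\big)-\frac{U_1(\eta_{l-1})}s=\bar G-\bar W-\Phi+\frac{\bar W}{\bar\eta}-\frac{U_1(\eta_{l-1})}s .$$

Therefore

$$\bar Q=\operatorname{div}\omega_B+(\bar W-D\bar\eta)\Big(1-\frac1{\bar\eta}\Big)+\frac{U_1(\eta_{l-1})}s .\tag{4.3}$$

The last two terms are $O(R_B)$. This deals with $l\bar\psi\bar Q$.

It remains to treat $\sum_{k\in B}(\psi_k-\bar\psi)Q(\eta_k)$. The linear part of $Q$ gives $\delta_k=-D(\psi_k-\bar\psi)$. By (3.1), the part involving $G$ equals $\mathcal L\sum_{0<i<l}\chi_ix_i$, where $\chi_i=\sum_{i\le k<l}(\psi_k-\bar\psi)$. This is the divergence of the flow $\chi_iu$, which has size at most $4\ell$. Different blocks involve different discs, so the sum of all these flows has size $C\ell$. $\square$

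For $1\le p<m$, put

$$e_p(k)=\sin\frac{p\pi k}m,\qquad\hat z_p=\frac2m\sum_kz_ke_p(k),\qquad\alpha_p=2D\Big(1-\cos\frac{p\pi}m\Big).$$

If $z_0=0$, then (3.1) and two summations by parts give

$$\mathcal L\hat z_p=-\alpha_p\hat z_p-\frac{2\pi p}{m^2}\sum_k\psi_kQ(\eta_k)+O\Big(\frac{p|z_m|}{n^2}\Big).\tag{4.4}$$

Here $\psi_k=\frac m{\pi p}(e_p(k+1)-e_p(k))$ satisfies the hypotheses of lemma 4.1.

We now define the comparison chain. The functions

$$\phi_1(y)=\sin\pi y,\qquad\phi_2(y)=-2\cos\big(\tfrac{5\pi}3(y-\tfrac12)\big)$$

vanish at $y=-1$ and $y=2$. Since $\phi_2(0)=\phi_2(1)=\sqrt3$, we can fix absolute constants $H,S\ge1$ with

$$H\phi_1+\phi_2\ge1\ \text{ on }[0,1],\qquad(H+2)e^{-S}\le\tfrac14 .\tag{4.5}$$

Consider

$$g(s,y)=b_1e^{-s}\phi_1(y)+b_2e^{-25s/9}\phi_2(y),\qquad|b_1|+|b_2|\le b,\qquad n^{-1/2}\le b\le\tfrac1{22}.\tag{4.6}$$

Then $|\partial_yg|\le11b$. Put

$$\kappa=\kappa(b)=b+n^{-1/4}+(b\sqrt n)^{-1}\le2 .$$

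Let $Y_k$, $-n\le k\le2n$, be the continuous-time chain with $Y_{-n}=-n$. Take its initial spacings to be independent exponentials, with means chosen so that $EY_k(0)=k+ng(0,k/n)$.

**Proposition 4.2** *Under (4.6), the variable*

$$\Delta=\sup_{s\le S}\max_k\Big|\frac{Y_k(s\tau)-k}n-g(s,k/n)\Big|$$

*satisfies $E\Delta\le Cb\kappa^{1/7}$.*

*Proof.* Shift the labels and positions by $n$, so that $0\le k\le m=3n$ and $z_0=0$. The variable $z_m$ is constant in time, and $E|z_m|\le C\sqrt n$. By lemma 3.1(ii) we may arrange that $\eta^-\le\eta\le\eta^+$ at all times, where $\eta^\pm$ are stationary with laws $\nu_{1\pm11b}$.

*Step 1: the nonlinear term.* We bound the three terms of lemma 4.1.

The initial law has relative entropy at most $Cb^2n$ with respect to $\nu_1$. The same is then true of the laws of the paths. Apply the entropy inequality and lemma 3.2, with $\beta=C\ell$ and $\theta=b/(\beta n)$. Since $b^2n\ge1$,

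$$E\sup_{t\le S\tau}\Big|\int_0^t\operatorname{div}\omega\Big|\le C\theta^{-1}b^2n\le Cb\ell n^2 .$$

At each time,

$$E\Big|\sum\delta_k\eta_k\Big|\le\max|\delta_k|\;E\sum(\eta_k^+-\eta_k^-)+E\Big|\sum\delta_k\eta_k^-\Big|\le Cpb\ell .$$

The averages $\bar W$ and $\bar\eta$ are monotone in the spacings, so $R_B(\eta)\le R_B(\eta^-)+R_B(\eta^+)$. By (4.2), $E|\mathcal R|\le Cn(b^2+1/\ell)$.

Since $\ell/n\le\kappa$ and $1/\ell\le Cbn^{-1/4}$, these bounds give

$$E\sup_{t\le S\tau}\Big|\int_0^t\sum_k\psi_kQ(\eta_k)\Big|\le Cp\,n^3b\kappa .\tag{4.7}$$

*Step 2: the low modes.* Let $f_k(s)=z_k(s\tau)-ng(s,k/n-1)$. The profile $g$ contains only the modes $p=3$ and $p=5$. Moreover $\alpha_3\tau=1+O(n^{-2})$ and $\alpha_5\tau=25/9+O(n^{-2})$.

The martingale part of $\hat z_p$ has variance at most $Cn$ at time $S\tau$. Also $E|\hat f_p(0)|\le C\sqrt n$, and $\sqrt n\le nb\kappa$. If $u(t)=u(0)-\alpha\int_0^tu+e(t)$ with $\alpha\ge0$, then $|u(t)-e^{-\alpha t}u(0)|\le2\sup|e|$. So (4.4), (4.7) and Doob's inequality give

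$$E\sup_{s\le S}|\hat f_p(s)|\le Cp^2nb\kappa .\tag{4.8}$$

*Step 3: the high modes.* Lemma 3.3, applied to $\eta^\pm$, gives a variable $\Theta\ge|z_m|$ with $E\Theta\le C\sqrt n$ such that

$$|f_k-f_j|\le22b|k-j|+\Theta\qquad\text{for all }j,k\text{ and }s\le S.$$

Take the function $k\mapsto\min_j(f_j+22b|k-j|)$ and subtract the affine function with the same end values. The result $\tilde f$ vanishes at both ends, is $44b$-Lipschitz, and satisfies $\|\tilde f-f\|_\infty\le3\Theta$.

By Parseval's identity, its sine coefficients $c_p$ satisfy $\sum p^2c_p^2\le C(nb)^2$. Hence, for any integer $1\le p_0<m$,

$$\|f\|_\infty\le\sum_{p\le p_0}|\hat f_p|+Cp_0\Theta+Cnb\,p_0^{-1/2}.$$

With (4.8) this gives $E\Delta\le Cb(p_0^3\kappa+p_0^{-1/2})$. Take $p_0=\lceil\kappa^{-2/7}\rceil$. $\square$

# 5 The chain on $[0,n]$ and the function $V$

We return to the discrete-time chain $X$ on $\Omega$. Put $Z_k(t)=(X_k(t)-k)/n$ and $t_0=\lceil S/\lambda\rceil$.

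**Lemma 5.1** *Assume (4.6), and let $b_0,b_2\ge0$. Suppose that $Z_k(0)\le b_0+g(0,k/n)$ for $0\le k\le n$. Then there is a variable $\Delta'\ge0$, with $E\Delta'\le Cb\kappa^{1/7}$, such that*

$$Z_k(t_0)\le b_0+g(S,k/n)+\Delta'\qquad(0\le k\le n).$$

*If $b_0,b_2\le0$, the same holds with the inequalities on $Z$ reversed and $-\Delta'$ in place of $\Delta'$.*

*Proof.* Run $X$ in continuous time, and give discs $1,\dots,N$ of $Y$ the same updates. For each realization, $Y+n(b_0+\Delta)$ is a trajectory driven by these updates.

This trajectory lies above $X$ at time $0$. Since $b_0+g(s,y)\ge0$ for $y=0$ and $y=1$, its coordinates $0$ and $n$ lie above the walls of $X$ up to time $S\tau$. By lemma 3.1(i) it stays above $X$. So the conclusion holds with $2\Delta$ in place of $\Delta'$, after $\mathcal N$ steps of the discrete chain. Here $\mathcal N$ is a Poisson variable of mean $S/\lambda$, independent of that chain.

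Among $j$ steps, the largest number of updates of one disc has mean at most $\log N+2j/N$. Also $E|\mathcal N-t_0|\le Cn^{3/2}/h$. Each move is at most $h$, so

$$E\|X(\mathcal N)-X(t_0)\|_\infty\le C\sqrt n\le Cnb\kappa^{1/7}.$$

This proves the first assertion. The second is proved in the same way. $\square$

**Lemma 5.2** *(i) One has $P^{t_0}V\le(1-c)V+C$ on $\Omega$.*

*(ii) For each $\theta>0$ there are $q,R\ge1$, depending only on $\theta,\varphi,K$, such that $P^{t_0}V^q\le\theta V^q$ on $\{V\ge R\}$.*

*Proof.* Let $\delta>0$. Start from $x$ with $V(x)\ge R$, and put $M=V(x)/\sqrt n\le1$. For $0<\beta<1$, (4.5) gives

$$|Z_k(0)|\le(1-\beta)M+\beta M(H\phi_1+\phi_2)(k/n).$$

Apply both halves of lemma 5.1 with $b=(H+1)\beta M$. We have $b\le(H+1)\beta$, $b\sqrt n\ge\beta R$ and $n\ge R^2$. So (4.6) holds, and $\kappa$ is as small as we please, if we choose $\beta$ small and then $R$ large. Using (4.5) again, we get

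$$V(X_{t_0})\le\big(1-\tfrac34\beta+\beta\,\Xi\big)V(x),\qquad\Xi\ge0,\quad E\,\Xi\le\delta .$$

For (i), take $\delta=\frac14$, and use (3.2) and (3.3) on $\{V<R\}$.

For (ii), note that $\Xi\le\frac14$ outside an event of probability $4\delta$. On that event use (3.2), (3.3) and the Cauchy–Schwarz inequality. This gives

$$P^{t_0}V^q\le(1-\beta/2)^qV^q+2\sqrt\delta\,(V+C_q)^q .$$

Choose $\delta$ small, which fixes $\beta$. Then choose $q$ large, and finally increase $R$. $\square$

# 6 The coupling with the uniform law

**Proposition 6.1** *Let $R,\varepsilon>0$. Suppose that $X_0$ is coupled with $\xi_0\sim\mu$, that $EV(X_0)\le R$, and that $E\|X_0-\xi_0\|_1\le\theta n^{3/2}$. Then the law of $X_t$ is within $\varepsilon$ of $\mu$ in total variation for*

$$t\ge C(\sqrt\theta+n^{-1/4})/\lambda,$$

*where $C$ depends only on $R,\varepsilon,\varphi,K$.*

By (3.3), one may always take $\theta=R+C$.

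*Proof.* The two chains choose the same disc $k$. Let $y$ be the position proposed for $\xi_k$. With probability $\min(1,\varphi_h(y-X_k)/\varphi_h(y-\xi_k))$, propose $y'=y$ for $X_k$. Otherwise propose the reflected point $y'=\xi_k+X_k-y$. Then $y'$ has the correct law. In the reflected case, (2.1) shows that $y$ and $\xi_k$ lie on one side of $(\xi_k+X_k)/2$, while $y'$ and $X_k$ lie on the other.

Put $d_k=X_k-\xi_k$ and $A=\sum|d_k|$. Let $A'$ be the value of $A$ after one step.

*Step 1: $A$ is a supermartingale.* Two ordered configurations $x\le x'$ stay ordered if they receive the same proposal $y$. Indeed, if only $x$ accepts, then $y<x'_{k-1}\le x'_k$. If only $x'$ accepts, then $y>x_{k+1}\ge x_k$. They also stay ordered if their proposals satisfy $\max(x_k,y)\le\min(x'_k,y')$.

Let $\underline x=\xi\wedge X$ and $\overline x=\xi\vee X$. Give $\underline x$ the proposal of the chain whose disc $k$ is lower, and give $\overline x$ the other proposal. By the preceding remarks, both chains remain between $\underline x$ and $\overline x$ after the step. Summing (3.1) over $k$ gives

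$$E(A'-A\mid\xi,X)\le\frac{h^2}N\big[G(\overline\eta_N)-G(\underline\eta_N)-G(\overline\eta_0)+G(\underline\eta_0)\big]\le0,$$

because $\overline\eta_N\le\underline\eta_N$ and $\overline\eta_0\ge\underline\eta_0$.

*Step 2: $A$ fluctuates.* From now on $\eta$ denotes the spacings of $\xi$. Let $\eta_k^*$ be $\eta_k$ if $d_k\ge0$, and $\eta_{k-1}$ if $d_k<0$. Put

$$v_k=\min(|d_k|,\eta_k^*),\qquad p_k=\min(\eta_k^*/h,1),\qquad\Gamma=\sum_kp_k\min(v_k/h,1)^2 .$$

Suppose that disc $k$ is chosen and $d_k>0$; the other sign is symmetric. If $y=\xi_k+u$ with $0<u<hp_k$, then $\xi$ accepts. The new value of $|d_k|$ is $0$, $|d_k-u|$ or $d_k-2u\ge0$. So $|A'-A|$ is one of $d_k$, $u$, $2u$, $|2d_k-u|$.

The values of $u$ in this range with $u\ge hp_k/4$ and $|u-2d_k|\ge hp_k/4$ have probability at least $\varphi(1)p_k/4$. For them, $|A'-A|\ge\min(v_k,h)/4$. Since $v_k\le A$,

$$E\big(\min\{(A'-A)^2,A^2\}\mid\xi,X\big)\ge c\,\frac{h^2}N\,\Gamma .\tag{6.1}$$

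*Step 3: a lower bound for $\Gamma$.* Let $R_1\ge1$ and $r=\lceil R_1n^{1/10}\rceil$. Call a time *good* if the following three conditions hold.

(a) $\sum_j\max(1,h/\eta_j)\le R_1n^{11/10}$.

(b) Any $r$ consecutive spacings have their sum in $[r/2,2r]$, and at least $r/4$ of them are at least $\frac12$.

(c) $\max|d_k|\le R_1\sqrt n$.

Under $\mu$ each spacing has density at most one. So the power $10/11$ of the sum in (a) has mean at most $Cn$, and (a) fails with probability at most $CR_1^{-10/11}$. Condition (b) is empty if $r>n$. Otherwise, write the spacings as independent exponentials divided by their average; Cramér's bound shows that (b) fails with probability at most $Cne^{-cr}$. By (3.2) and (3.3), (c) fails with probability at most $(R+C)/R_1$.

Fix $R_1$ so that each time is good with probability at least $1-\varepsilon$. For the rest of the proof, constants may depend on $R$ and $\varepsilon$. We claim that at a good time

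$$A\le C\big(\sqrt n\,\Gamma+hn^{3/4}\sqrt\Gamma\big).\tag{6.2}$$

We treat the discs with $d_k>0$; the others are symmetric.

If $d_k>3r$, then $n-\xi_k>3r$, so (b) forces $k+r\le n$. For $k\le j<k+r$ we have $d_j\ge X_k-\xi_j>r$. At least $r/4$ of these $j$ have $v_j\ge\frac12$, and each such $j$ contributes at least $c$ to $\Gamma$. Each $j$ arises from at most $r$ values of $k$. So there are at most $C\Gamma$ such $k$, and by (c) they contribute at most $C\sqrt n\,\Gamma$ to $A$.

If $0<d_k\le3r$, cut $[\xi_k,X_k]$ at the points $\xi_j$. The piece that begins at $\xi_j$ has length at most $\min(v_j,3r)$, since $X_k\le X_j$. By (b), only $j<k+6r$ occur. So these $k$ contribute at most $6r\sum_j\min(v_j,3r)$.

In this last sum, each $j$ with $v_j\ge h$ contributes $1$ to $\Gamma$, so these terms total at most $3r\Gamma$. The other terms total at most $h\sqrt\Gamma\,(\sum1/p_j)^{1/2}\le Chn^{11/20}\sqrt\Gamma$, by (a). Since $r\le Cn^{1/10}$, (6.2) follows.

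*Step 4: $A$ becomes very small.* Let $t_2=\lceil R_2n^{5/2}\rceil$, where $R_2\ge1$ is chosen in step 5. Put $a_0=\varepsilon h/t_2$ and

$$\Psi(A)=n^{5/4}\sqrt A+h^2n^{3/2}\log(1+A/a_0).$$

This function is increasing and concave, and $|\Psi''|\ge c|\Psi''(A)|$ on $(0,2A]$. Hence for $A>0$,

$$\Psi(A')\le\Psi(A)+\Psi'(A)(A'-A)-c|\Psi''(A)|\min\{(A'-A)^2,A^2\}.$$

At a good time with $A\ge a_0$, we have $A\le R_1n^{3/2}$ by (c). Then (6.2) gives

$$|\Psi''(A)|\,\Gamma\ge c\Big(\frac{n^{5/4}}{A^{3/2}}+\frac{h^2n^{3/2}}{A^2}\Big)\min\Big(\frac A{\sqrt n},\frac{A^2}{h^2n^{3/2}}\Big)\ge c .$$

By step 1 and (6.1), $\Psi(A_t)$ is a supermartingale, and its drift at such times is at most $-ch^2/N$. Since $h^2|\log h|$ is bounded, $E\Psi(A_0)\le Cn^2(\sqrt\theta+n^{-1/4})$. Therefore

$$\sum_{t\ge0}\mathbb P(A_t\ge a_0,\ t\text{ is good})\le C(\sqrt\theta+n^{-1/4})/\lambda .$$

So there is a deterministic $t_1\le C(\sqrt\theta+n^{-1/4})/\lambda$ with $\mathbb P(A_{t_1}\ge a_0)\le2\varepsilon$.

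*Step 5: the chains meet.* Run $t_2\le Cn^{-1/2}/\lambda$ further steps. Call a step *faulty* if the proposals differ or if exactly one chain accepts. Given the past, this has probability at most $\varphi(0)A/h$. A step that is not faulty does not increase $A$. So, given $A_{t_1}<a_0$, a faulty step occurs with probability at most $\varphi(0)\varepsilon$. If none occurs, every disc that $\xi$ moves has $d_k=0$ from then on.

By Markov's inequality, (a) holds before at least half of the $t_2$ steps, except with probability $2\varepsilon$. At each such step, a given disc of $\xi$ moves with conditional probability at least $\varphi(1)R_1^{-1}n^{-21/10}$. So the probability that (a) holds this often and yet some disc never moves is at most

$$n\exp\big(-\varphi(1)R_2n^{2/5}/(2R_1)\big).$$

This is at most $\varepsilon$ for all $n$, if $R_2$ is large.

Thus $X=\xi$ at time $t_1+t_2$, except with probability $(5+\varphi(0))\varepsilon$. Renaming $\varepsilon$ completes the proof. $\square$

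**Corollary 6.2** *The bounds (2.5) hold, and $c\lambda\le\mathrm{gap}\le C\lambda$.*

*Proof.* We use Harris's argument, in the form given in ([HM11]). By lemma 5.2(i), for all $j$ beyond a fixed constant the kernel $T=P^{jt_0}$ satisfies $TV\le V/2+C_1$, with $C_1$ independent of $j$. By proposition 6.1 we can fix $j\le C$ so that $\|T(x,\cdot)-\mu\|_{TV}\le\frac14$ whenever $V(x)\le8C_1$.

For a signed measure $\nu$, put $\|\nu\|_*=\int(\frac12+\frac V{8C_1})\,d|\nu|$. Let $x\ne x'$ and $u=(V(x)+V(x'))/(8C_1)$, so that $\|\delta_x-\delta_{x'}\|_*=1+u$. The norm $\|T(x,\cdot)-T(x',\cdot)\|_*$ is at most $\frac34+\frac u2$ if $u\le1$, and at most $\frac54+\frac u2$ otherwise. In both cases it is at most $\frac78(1+u)$.

Integrating against $\nu_+\otimes\nu_-$ shows that $T$ contracts $\|\cdot\|_*$ by $\frac78$ on measures of total mass zero. Since $V\le\sqrt n$, the upper bound in (2.5) follows.

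The self-adjoint operator $P^t-\mu$ has norm at most $2d(t)$ on $L^\infty$, hence on $L^1$ and on $L^2$. This gives the lower bound in (2.5). Letting $t\to\infty$ gives $\mathrm{gap}\ge c\lambda$.

Finally, let $f=\sum_k\sin(\pi k/n)z_k$. Then $\langle f,(1-P)f\rangle\le h^2/2$. For $j\le k$ one has $\operatorname{Cov}_\mu(x_j,x_k)=j(n-k)/(n+1)$, so $\operatorname{Var}_\mu f\ge cn^3$. Hence $\mathrm{gap}\le C\lambda$. $\square$

# 7 The spectral gap

We prove the second bound in (2.4). By corollary 6.2 we may assume that $n$ is large. Norms and scalar products refer to $\mu$.

Monomials are increasing on $\Omega$ and span a dense subspace of $L^2(\mu)$. So some centred monomial $f$ has a spectral measure whose support has a top $1-\gamma$ with $\mathrm{gap}\le\gamma\le\mathrm{gap}+\lambda^2$. By lemma 3.1, $P$ preserves increasing functions. Normalizing $(1+P)^jf$ for large $j$, we obtain a bounded increasing function $F$ with

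$$\mu(F)=0,\qquad\|F\|_2=1,\qquad\|PF-(1-\gamma)F\|_2\le\lambda^2 .\tag{7.1}$$

Since $\gamma\le C\lambda$, we have $\langle F,(1-P)F\rangle\le C\lambda$ and $(1-\gamma)^{t_0}\ge c_1$ for a constant $c_1>0$. Moreover

$$\|P^{t_0}F-(1-\gamma)^{t_0}F\|_2\le C\lambda .\tag{7.2}$$

**Lemma 7.1** *For large $n$, $\|F\|_1\ge c$.*

*Proof.* Take $q,R$ from lemma 5.2(ii), with $\theta=c_1/4$. Let $u$ be supported in $\{V>R\}$. Reversibility and the Schur test with weight $V^q$ give

$$\langle u,P^{t_0}u\rangle\le\int u^2\,\frac{P^{t_0}V^q}{V^q}\,d\mu\le\frac{c_1}4\|u\|_2^2 .$$

Apply this to $u=F1_{V>R}$. By (7.2),

$$\frac{c_1}2\le\langle F,P^{t_0}F\rangle\le\frac{c_1}4+2\|F1_{V\le R}\|_2 .\tag{7.3}$$

Let $M$ be a large fixed integer, and put $k_i=\lfloor in/M\rfloor$ for $0<i<M$. Let $\tilde F$ be the conditional expectation of $F$ given the $x_{k_i}$. Let $\mathcal G\supset\{V\le R\}$ be the event that $|z_{k_i}|\le R\sqrt n$ for all $i$.

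Given the $x_{k_i}$, the $M$ pieces of the configuration are independent and uniform. On $\mathcal G$, for large $n$, each piece has mean spacing in $[\frac12,2]$. Apply corollary 6.2, with $2K$ in place of $K$, to each piece, and tensorize the resulting Poincaré inequalities. This gives

$$\|(F-\tilde F)1_{\mathcal G}\|_2^2\le CM^{-2}\lambda^{-1}\langle F,(1-P)F\rangle\le CM^{-2},$$

with $C$ independent of $M$. Fix $M$ so large that the right side is at most $(c_1/16)^2$. Then (7.3) gives $\|\tilde F1_{\mathcal G}\|_2\ge c_1/16$.

Within a piece, each position is a convex combination of the two end points, with weights independent of the end points. So $\tilde F$ is an increasing function of the $x_{k_i}$. By the central limit theorem, the event that all $z_{k_i}\ge R\sqrt n$ has probability bounded below for large $n$. So does the event that all $z_{k_i}\le-R\sqrt n$. Monotonicity therefore gives $|\tilde F|\le C\|F\|_1$ on $\mathcal G$, and the lemma follows. $\square$

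**Lemma 7.2** *With $m=n$ in the notation of section 4, $\langle F,\hat z_1\rangle\ge c\sqrt n$ for large $n$.*

*Proof.* Let $\mu_\pm$ be the probability measures with densities $2F_\pm/\|F\|_1$. By lemma 7.1 these densities are bounded in $L^2$, so $\mu_\pm(V)\le C$.

Increasing functions are positively correlated under $\mu$; this is the FKG inequality ([CLL20], Proposition 8). So $\mu_-\le\mu\le\mu_+$ in stochastic order, and Strassen's theorem provides ordered couplings. Put

$$a_k=\mu_+(x_k)-\mu_-(x_k)\in[0,C\sqrt n],\qquad\theta=n^{-3/2}\sum_ka_k .$$

Under the ordered couplings, both $\mu_+$ and $\mu_-$ satisfy the hypotheses of proposition 6.1 with this $\theta$. On the other hand, (7.2) and lemma 7.1 give

$$\|\mu_+P^{t_0}-\mu_-P^{t_0}\|_{TV}=\frac{\|P^{t_0}F\|_1}{\|F\|_1}\ge\frac{c_1}2 .$$

Proposition 6.1, with $\varepsilon=c_1/8$, thus forces $\theta\ge c$ for large $n$.

Since $a_k\le C\sqrt n$, the indices within $c'n$ of the two ends carry at most half of $\sum a_k$, if $c'$ is small. Hence

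$$\langle F,\hat z_1\rangle=\frac{\|F\|_1}n\sum_k\sin(\pi k/n)\,a_k\ge c\sqrt n .\qquad\square$$

Now take the scalar product of (4.4) with $F$, for $m=n$ and $p=1$, and multiply by $\tau$. Here $z_n=0$, $\alpha_1\tau=1+O(n^{-2})$ and $\|\hat z_1\|_2\le C\sqrt n$. By (7.1) and lemma 7.2,

$$\Big|\frac\gamma\lambda-1\Big|\le Cn^{-1/2}\Big|\Big\langle F,\sum_k\psi_kQ(\eta_k)\Big\rangle\Big|+Cn^{-2}.\tag{7.4}$$

We again bound the three terms of lemma 4.1. Antisymmetry and the Cauchy–Schwarz inequality give

$$|\langle F,\operatorname{div}\omega\rangle|\le C\ell\sqrt n\,\langle F,-\mathcal LF\rangle^{1/2}\le C\ell n^{-1/2}.$$

The spacings are exchangeable with bounded variance, and $\sum\delta_k=0$. So $\|\sum\delta_k\eta_k\|_2\le C\ell n^{-1/2}$.

For the remainder, let $f_j$ be the gamma density of shape $j$. Under $\mu$, the law of $l\le n/2$ spacings has density $f_{n-l}(n-s)/f_n(n)\le C$ with respect to $\nu_1$, where $s$ is their sum. So (4.2) gives $\|\mathcal R\|_2\le Cn/\ell$.

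All three terms are $O(n^{1/4})$. Thus (7.4) proves (2.4).

# 8 The total variation estimate

It remains to prove (2.3). We iterate lemma 5.1 and keep track of the accumulated error.

**1. The iteration.** Let $\varepsilon>0$. Choose $\beta_0$ small and $R_0\ge1$ large, and let $n$ be large in terms of these. Put $\beta_j=\beta_0e^{-jS}$, and let $j_*$ be the first index with $\beta_{j_*}<R_0n^{-1/2}$. Then

$$\Big|j_*S-\tfrac12\log n\Big|\le S+\log(R_0/\beta_0),\qquad 0\le j_*t_0-j_*S/\lambda\le j_*\le C/\lambda .\tag{8.1}$$

Summing two geometric series gives

$$\Sigma:=\sum_{j<j_*}\kappa(\beta_j)^{1/14}\le C\big(\beta_0^{1/14}+n^{-1/56}\log n+R_0^{-1/14}\big).$$

So $\Sigma$ can be made as small as we wish. We require $(H+1)e^S\Sigma\le\frac18$.

Put $\epsilon_j=\beta_j\kappa(\beta_j)^{1/14}$. When lemma 5.1 is applied with $b=\beta_j$, Markov's inequality gives $\Delta'\le\epsilon_j$, except with probability $C\kappa(\beta_j)^{1/14}$. By (4.5), a constant error $\epsilon_j$ is at most $\epsilon_j(H\phi_1+\phi_2)$ on $[0,1]$. For a fixed choice of sign, we therefore define

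$$b_1^{j+1}=e^{-S}b_1^j\pm H\epsilon_j,\qquad b_2^{j+1}=e^{-25S/9}b_2^j\pm\epsilon_j .\tag{8.2}$$

By induction, for $j\le j_*$,

$$|b_1^j-e^{-jS}b_1^0|\le He^S\Sigma\beta_j,\qquad|b_2^j|\le e^{-jS}|b_2^0|+e^S\Sigma\beta_j .\tag{8.3}$$

If $|b_1^0|+|b_2^0|\le\beta_0/2$, then $|b_1^j|+|b_2^j|\le\beta_j$. So lemma 5.1 applies, with $b_0=0$, at every stage $j<j_*$. The total probability of a failure is at most $C\Sigma$, which we take to be at most $\varepsilon$.

**2. The upper bound.** By lemma 5.2(i), from any start,

$$EV(X_{jt_0})\le(1-c)^j\sqrt n+C.$$

Put $b'=\beta_0/(2H+2)$. For large $n$, after a number of stages that depends only on $\varepsilon,\varphi,K$, we have $\max|Z_k|\le b'$ with probability at least $1-\varepsilon$.

From there, use (8.2) with the plus sign and $(b_1^0,b_2^0)=(Hb',b')$. Apply both halves of lemma 5.1, to these coefficients and to their negatives. After $j_*$ further stages, except with probability $\varepsilon$,

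$$|Z_k|\le b_1^{j_*}\phi_1(k/n)+b_2^{j_*}\phi_2(k/n)\le2\beta_{j_*}.$$

Thus $V\le2R_0$. From any such configuration, proposition 6.1 brings the chain within $\varepsilon$ of $\mu$ in $C_\varepsilon/\lambda$ more steps. By (8.1),

$$t_{\rm mix}(3\varepsilon)\le\big(\tfrac12\log n+C_\varepsilon\big)/\lambda .$$

For bounded $n$, this follows directly from proposition 6.1, since $V\le\sqrt n$.

**3. The lower bound.** Start from $x_1=\dots=x_N=n$. Then $Z_k(0)\ge\frac12\beta_0\phi_1(k/n)$ for all $k$. Use (8.2) with the minus sign and $(b_1^0,b_2^0)=(\beta_0/2,0)$. By (8.3), $b_1^{j_*}\ge\frac38\beta_{j_*}$. Also $b_2^{j_*}\le0$, and $\phi_2<0$ near $y=\frac12$. So for $k=\lfloor n/2\rfloor$, with probability at least $1-\varepsilon$,

$$Z_k(j_*t_0)\ge\tfrac13\beta_{j_*}\ge\tfrac13e^{-S}R_0\,n^{-1/2}.$$

By (3.3), the event $\{V\ge e^{-S}R_0/3\}$ has $\mu$-probability at most $\varepsilon$, if $R_0$ was chosen large enough. Hence $d(j_*t_0)\ge1-2\varepsilon$. Since $d$ is nonincreasing, (8.1) gives

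$$t_{\rm mix}(1-3\varepsilon)\ge\big(\tfrac12\log n-C_\varepsilon\big)/\lambda .$$

For bounded $n$ this is trivial, after increasing $C_\varepsilon$.

Since $\varepsilon$ can be taken arbitrarily small and $0\le\log n-\log N\le\log2$, the two bounds give (2.3). Together with corollary 6.2 and section 7, this proves theorem 2.1. $\square$
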